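# Bayesian Inverse Optimisation at Every Temperature: Sharp Gaussian Error and Calibration without Normality

Claude

*Autonomous unpublished manuscript*

**Abstract:** The Bernstein–von Mises theorem for inverse optimisation with a Gibbs choice model keeps the temperature $\tau$ fixed, so it does not describe nearly rational agents. We prove finite sample results that are uniform over $0<\tau\le1$. The dimension is fixed, the model is correct, the contexts are independent and identically distributed, the feasible sets are bounded and convex, and the prior is log concave and positive near the truth. For every context distribution we determine the expected total variation error of the Gaussian approximation, up to constant factors and an additive term of order $n^{-1/2}$. For polytopes whose two best vertices are nearly tied with positive density, the error at small temperatures has order $\min\{1,(n\tau)^{-1/2}\}$, and no Gaussian approximates the posterior when $n\tau$ stays bounded. Calibration survives this failure. If the unknown costs are nonzero and the units of the feasible set vary smoothly across contexts, quantile credible intervals for costs and their ratios have coverage error $n^{-1/2}$, up to a power of $\log n$, at every temperature. The exponent $1/2$ is optimal, and the smoothness condition cannot simply be dropped.

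**Keywords:** inverse optimisation; Bernstein–von Mises theorem; low temperature; log concavity; frequentist coverage

## 1. Introduction

Picture a planner who divides the capacity of a plant among several products each morning. An analyst sees the capacities and the plans, and wants the margins that the planner has in mind. On most days one product is clearly the best use of the plant, and the plan says little about how the margins compare. On a few days two products are almost equally attractive, and then the plan is very informative. The more skilful the planner, the more of the evidence is carried by those few days. A long record can therefore behave like a very short one.

Behera [1] models such an agent by a Gibbs law on the feasible set, with a temperature $\tau$ measuring the departure from optimality. The main result of that paper, its Theorem 4, states that the posterior approaches a Gaussian law in total variation as the number $n$ of decisions grows, and coverage of credible sets is deduced from this. The theorem has no rate and holds $\tau$ fixed. Classical inverse optimisation, however, is the limit $\tau\to0$.

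### The Gap at Low Temperature

Two questions remain. How far from Gaussian is the posterior at a given $n$ and $\tau$? And can credible intervals be trusted when it is far from Gaussian? Our contributions are the following.

- (i) Under assumptions weaker than those of [1], Theorem 1 bounds the Gaussian error above and below by the same explicit quantity, up to a term of order $n^{-1/2}$. This gives a necessary and sufficient condition for asymptotic normality along any sequence of temperatures.
- (ii) For polytopes with near ties of positive density, Theorem 2 locates the threshold at $n\tau\to\infty$ and gives the exact order of the error at small temperatures.
- (iii) For nonzero costs and smoothly varying units, Theorem 3 replaces normality by a statement that holds at all temperatures. The posterior seen from the truth has nearly the same law as the posterior seen from one of its own draws. The theorem also bounds the coverage error of quantile intervals for costs and cost ratios by $n^{-1/2}$ times a power of $\log n$.
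- (iv) Proposition 1 shows that this exponent is optimal and that uniform coverage can fail without smoothness.

**Table 1.** The main theorem of [1] against the present results.

| | Temperature | Gaussian error | Coverage error |
|---|---|---|---|
| Theorem 4 of [1] | fixed | $o(1)$ | $o(1)$, through normality |
| This paper | uniform on $(0,1]$ | bounded on both sides | $n^{-1/2}(\log n)^{O(1)}$ under Assumption 4, without normality |

Section 2 reviews earlier work, and Sections 3 and 4 set up the model. Section 5 states the results, Sections 6 and 7 discuss them, and Appendix A contains the proofs.

## 2. Related Work and Positioning

### 2.1. Gaussian Approximation of Posteriors

The classical theorem [2] concerns a fixed model. Brunel [3] removes most of its smoothness conditions when the log likelihood is concave. Finite sample bounds appear in [4–6]. The closest is that of Katsevich [5], which covers generalised linear models and log concave exponential families in growing dimension through a model dependent third derivative coefficient.

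Our upper bound in Theorem 1 uses the same kind of Taylor argument. It relies on the affine invariant control of cumulants that also underlies the entropic barrier [7]. The new part of that theorem is the matching lower bound for every context distribution. Its Lindeberg condition is the classical criterion for relative stability of a sum [8].

### 2.2. Low Noise and Nonregular Models

Estimation in logistic regression changes character when the sample size is comparable to the inverse temperature [9–11]. For a Poisson process whose intensity changes over a short interval, Amiri and Dachian [12] found a transition between Gaussian and non-Gaussian limits when the interval has length of order $1/n$. Theorem 2 exhibits an analogous transition.

In nonregular models, Bayesian procedures are usually studied by identifying a limit experiment [13]. Chernozhukov and Hong [14] justify posterior quantiles in this way for densities with jumps. Theorem 3 needs no limit experiment and gives a rate. Within inverse optimisation, Chan, Sandholtz and Yousefi [15] prove posterior consistency for two other noise models and study coverage numerically.

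### 2.3. Invariance and Coverage

Posterior intervals have exact coverage in group models under a right Haar prior [16]. In regular models the error of posterior quantiles is generally of order $n^{-1/2}$ [17]. Our proof borrows the invariance argument, and its comparison of the truth with a posterior draw is modelled on mass stationarity [18].

Here invariance is only approximate. Rescaling the costs by one standard error can move the joint law of the contexts by a constant in total variation. The main new tool, Lemma 5, overcomes this by showing that all the contexts together have only polylogarithmic influence on the relevant posterior functionals.

## 3. Problem Setting

Contexts $u_1,\dots,u_n$ are drawn independently from a law $\rho$. Each determines a feasible set $\mathcal K(u)\subset\mathbb R^d$. The cost vector is $c(\theta)=c_0+C\theta$ with $\theta\in\mathbb R^p$. The true parameter is $\theta^*$, and $c^*=c(\theta^*)$. We write $x^*$ for a minimiser of $\langle c^*,x\rangle$ on $\mathcal K(u)$, and $\Delta(x)=\langle c^*,x-x^*\rangle$ for the suboptimality of $x$.

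**Assumption 1** (Feasible geometry). *Each $\mathcal K(u)$ is compact and convex, with nonempty interior and diameter at most $R$.*

Throughout, $|h|_H=(h^\top Hh)^{1/2}$ and $\|P-Q\|_{TV}=\sup_F|P(F)-Q(F)|$. The letters $\kappa$ and $M$ denote small and large positive constants that may change between occurrences. These constants, and those implicit in $\lesssim$, $\asymp$ and $O(\cdot)$, may depend on the model and the prior. **They never depend on $n$ or $\tau$.**

## 4. The Bayesian Model

### 4.1. Likelihood and Information

Given the contexts, the decisions $x_i$ are independent, with densities proportional to $\exp(-\langle c(\theta^*),x\rangle/\tau)$ on $\mathcal K(u_i)$. The temperature $\tau\in(0,1]$ is known. The score of the $i$th decision is

$$Y_i=-\tau^{-1}C^\top\big(x_i-\mathbb E[x_i\mid u_i]\big).$$

Given $u_i$, it is centred and log concave. Let $S_i=S(u_i)$ be its conditional covariance and $\Lambda_i(h)=\log\mathbb E[e^{\langle h,Y_i\rangle}\mid u_i]$. Put $T=\sum Y_i$, $H=\sum S_i$ and $\Lambda=\sum\Lambda_i$. The likelihood ratio of $\theta^*+h$ to $\theta^*$ is

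$$L(h)=\exp\{\langle h,T\rangle-\Lambda(h)\}.$$

The Fisher information is $\bar I=\mathbb E S(u)$. Both $S$ and $\bar I$ depend on $\tau$.

### 4.2. Priors and the Posterior

**Assumption 2** (Parameterisation and prior). *The loading $C$ has rank $p$. The prior is either flat on $\mathbb R^p$, or a log concave probability density that is positive in a neighbourhood of $\theta^*$.*

Assumptions 1 and 2 follow from those of [1]. We write $\Pi$ for the posterior and $\hat\theta_n$ for the maximiser of the likelihood over $\mathbb R^p$. Restricting the maximiser to the support of the prior changes it only with probability $O(n^{-4})$, by Lemma 4.

## 5. Theoretical Analysis

### 5.1. The Size of the Gaussian Error

Theorem 4 of [1] says that, for fixed $\tau$, the quantity

$$\mathcal E_n(\tau)=\mathbb E\,\big\|\Pi-\mathcal N\big(\hat\theta_n,(n\bar I)^{-1}\big)\big\|_{TV}$$

tends to zero. Define the leverage of a context, and a measure of how unevenly the information is shared, by

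$$w_\tau(u)=\operatorname{tr}\big(\bar I^{-1}S(u)\big),\qquad \varepsilon_n(\tau)=\frac1n\,\mathbb E\Big(\sum_{i=1}^n w_\tau(u_i)^2\Big)^{1/2}.$$

Since $\mathbb Ew_\tau=p$, we have $p\,n^{-1/2}\le\varepsilon_n(\tau)\le p$.

**Theorem 1** (Two sided Bernstein–von Mises theorem). *Under Assumptions 1 and 2, for all $n\ge1$ and $\tau\in(0,1]$,*

$$\kappa\,\varepsilon_n(\tau)-Mn^{-1/2}\le\mathcal E_n(\tau)\le M\varepsilon_n(\tau).$$

*Consequently $\mathcal E_n(\tau_n)\to0$ if and only if $\mathbb E[w_{\tau_n}\mathbf 1\{w_{\tau_n}>\eta n\}]\to0$ for every $\eta>0$.*

The proof is in Appendix A.3. The lower bound recovers the fluctuation of the observed information from the log posterior by integrating it against a radial test function.

At a fixed temperature $w_\tau$ is bounded, so we recover the Gaussian limit of [1] with the rate $n^{-1/2}$. What happens as $\tau\to0$ depends on the geometry.

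### 5.2. Near Ties and the Threshold

For a polytope, let $\Gamma(u)$ be the cost gap between its two cheapest vertices under $c^*$, and let $v(u)$ be the vector from the best to the second best. If $c^*=Ch_0$ for some $h_0$, put $\mathcal V=h_0^\perp$. This removes the direction that only rescales the cost. Otherwise put $\mathcal V=\mathbb R^p$.

**Assumption 3** (Near ties). *The feasible sets are polytopes, $c^*\ne0$ and $\mathcal V\ne\{0\}$. There is $a>0$ such that, for all $0<t\le a$ and all unit vectors $h\in\mathcal V$,*

$$\rho(\Gamma\le t)\le t/a,\qquad \rho\big(\Gamma\le t,\ |\langle Ch,v\rangle|\ge a\big)\ge at.$$

**Theorem 2** (Sharp threshold). *Under Assumptions 1–3, there are $n_0$ and $\tau_0>0$ such that*

$$\mathcal E_n(\tau)\asymp\min\{1,(n\tau)^{-1/2}\}\qquad(n\ge n_0,\ \tau\le\tau_0).$$

*The upper bound holds for all $n\ge1$ and $\tau\le1$. If $n\tau_n$ is bounded, then at the temperatures $\tau_n$,*

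$$\liminf_{n\to\infty}\ \mathbb E\inf_{b,\Sigma}\|\Pi-\mathcal N(b,\Sigma)\|_{TV}>0 .$$

The proof is in Appendix A.4. About $n\tau$ contexts have a gap below $\tau$, and each supplies information of order $\tau^{-2}$. The effective sample size is therefore $n\tau$. The last assertion shows that no data dependent choice of mean and covariance repairs the approximation below the threshold.

### 5.3. Calibration without Normality

For $s\in\mathbb R^p$, let $D_s$ be the $d\times d$ diagonal matrix with entries $e^{s_1},\dots,e^{s_p},1,\dots,1$.

**Assumption 4** (Smooth units). *The cost is $c(\theta)=(\theta,c')$, with $c'\in\mathbb R^{d-p}$ known, and every $\theta_j^*$ is nonzero. The context is $u=(\xi,z)$ and $\mathcal K(u)=D_\xi\mathcal K_0(z)$. The law of $z$ is arbitrary. Given $z$, the vector $\xi\in\mathbb R^p$ has a continuously differentiable density $q(\xi\mid z)$, and for some $A\ge1$,*

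$$q\le Ae^{-|\xi|/A},\qquad |\nabla_\xi q|\le A\,q\,(1+|\log q|)^A .$$

*The last expression is read as zero where $q=0$.*

A linear change of decision variables and a translation of $\theta$ put any full rank affine cost in the stated form. The substance of the assumption is that the amount of resource consumed by a unit of each activity varies smoothly between contexts. Nothing further is required of the shapes $\mathcal K_0(z)$.

**Example.** Let $p=d\ge2$, $c(\theta)=\theta$, $\theta^*=(-1,\dots,-1)$ and

$$\mathcal K(u)=\Big\{x\ge0:\ \sum_je^{-\xi_j}x_j\le1\Big\}.$$

Let the $\xi_j$ be independent, with density proportional to $\exp(-1/(1-t^2))$ on $(-1,1)$. Assumptions 1 and 4 hold. The gap $\Gamma$ is the difference between the two largest values of $e^{\xi_j}$, so $\rho(\Gamma\le t)\lesssim t$. A unit vector $h\perp\theta^*$ has two coordinates that differ by at least $d^{-1/2}$. The corresponding products are the best two, with gap at most $t$, with probability $\gtrsim t$ for small $t$. Hence Assumption 3 holds as well.

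For $\vartheta$ with nonzero coordinates, let $\Pi^\vartheta$ be the posterior law of the relative error $(\theta_j/\vartheta_j-1)_{j\le p}$. We call it the posterior seen from $\vartheta$. For a functional $\psi$, put $U_\psi=\Pi\big(\psi(\theta)\le\psi(\theta^*)\big)$.

**Theorem 3** (Calibration at every temperature). *Under Assumptions 1, 2 and 4, put*

$$r_n=n^{-1/2}(\log n)^{3+(p+2)(A+1/2)}.$$

*For all $n\ge2$ and $\tau\in(0,1]$ the following hold.*

*(a) Let $\vartheta$ be a draw from the posterior. There are random measures $P$ and $P'$ on one probability space, distributed as $\Pi^{\theta^*}$ and $\Pi^\vartheta$ respectively, with*

$$\mathbb E\|P-P'\|_{TV}\le Mr_n .$$

*(b) If $\psi(\theta)=\theta_j$, or $\psi(\theta)=\theta_j/\theta_k$ with $j\ne k$, then*

$$\sup_{0\le t\le1}|\mathbb P(U_\psi\le t)-t|\le Mr_n .$$

*In particular, the interval between the posterior quantiles of $\psi$ at levels $t_1<t_2$ covers $\psi(\theta^*)$ with probability $t_2-t_1+O(r_n)$.*

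The proof is in Appendices A.5 and A.6. An exact change of measure turns the comparison into a question about shifting the law of $\xi$. The influence bound then controls the effect of that shift.

Part (a) retains the frequentist content of the Bernstein–von Mises theorem, namely that the estimation error behaves like a posterior deviation, and makes no claim about shape. In the example with $\tau=1/n$, the posterior stays away from every Gaussian, yet its quantile intervals have the usual coverage accuracy up to logarithms.

When $p=d$ and the prior is flat, changing the assumed temperature only rescales the posterior. Part (b) then validates the intervals for ratios even if $\tau$ is unknown. This complements the invariance of the estimated direction in [1, Proposition 4].

### 5.4. Fundamental Limits

**Proposition 1** (Optimality of the exponent and the role of smoothness). *For $p=1$ and $\psi(\theta)=\theta$, put $k_n=\sup_{\tau\le1}\sup_t|\mathbb P(U_\psi\le t)-t|$.*

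*(a) There is a model satisfying Assumptions 1, 2 and 4 with $k_n\gtrsim n^{-1/2}$.*

*(b) There is a model with triangular feasible sets, satisfying Assumptions 1 and 2, with $\limsup_nk_n\ge1/(4e)$.*

The proof is in Appendix A.7.

## 6. Discussion

### 6.1. Merits

The results separate two uses of the Bernstein–von Mises theorem. In the example, replacing the posterior by a Gaussian requires $n\tau$ to be large. Reporting posterior quantiles of costs and ratios requires only $n$ to be large. For a nearly rational agent this favours computing the quantiles of the posterior itself.

### 6.2. Limitations

The dimensions are fixed and the Gibbs model is assumed correct, so we do not improve the high dimensional bounds of [5]. Theorem 3 needs Assumption 4, which [1] does not impose. Its part (b) covers costs and their ratios, rather than arbitrary credible sets.

### 6.3. Directions for Future Work

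We do not know whether the logarithms in Theorem 3 can be removed. Joint credible regions and growing dimension are natural further targets.

## 7. Conclusions

The accuracy of the Gaussian approximation is governed by how evenly the contexts share the information. Near ties destroy that evenness when the temperature falls to order $1/n$. When the units of the feasible set vary smoothly, calibration rests on approximate invariance, and it holds on both sides of the threshold.

## Appendix A. Proofs

Since $\varepsilon_n\asymp1$ and $r_n\asymp1$ for bounded $n$, we may assume that $n$ is large. We identify a density with the law it defines.

### Appendix A.1. Log Concave Laws

Linear images and convolutions of log concave laws are log concave [19]. We also use the envelope bound [20]: an upper semicontinuous log concave density with mean zero and identity covariance satisfies

$$f(y)\le Me^{-\kappa|y|},\tag{1}$$

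with constants depending only on the dimension. Chebyshev's inequality gives $\sup f\gtrsim1$.

In this subsection $Y$ is any centred log concave vector, with density $f$, covariance $H$ and cumulant generating function $\Lambda$. After whitening, (1) gives the following facts for $t\ge0$.

- **(F1)** $\mathbb P(|Y|_{H^{-1}}>t)\lesssim e^{-\kappa t}$ and $\mathbb P(f(Y)\le e^{-t}\sup f)\lesssim e^{-t/2}$.
- **(F2)** $\{f\ge e^{-t}\sup f\}\subset\{|y|_{H^{-1}}\le M(1+t)\}$.
- **(F3)** For $|h|_H\le\kappa$,
$$\big|\Lambda(h)-\tfrac12|h|_H^2\big|\lesssim|h|_H^3,\quad |\nabla\Lambda(h)-Hh|_{H^{-1}}\lesssim|h|_H^2,\quad \big|\Lambda(h)+\Lambda(-h)-|h|_H^2\big|\lesssim|h|_H^4 .$$
- **(F4)** $\|f(\cdot+y)-f\|_1\lesssim|y|_{H^{-1}}$.

For the second part of (F1), use $f\le e^{-t/2}(f\sup f)^{1/2}$ on the set in question. Fact (F3) is Taylor's formula, since (1) bounds the derivatives of $\Lambda$ near zero. For (F4), the variation of $f$ along a line is at most twice its maximum on that line, and (1) makes these maxima integrable.

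We also need an elementary fact about reweighting.

- **(F5)** If $f_1\propto\varphi f_0$ are probability densities, then $\|f_1-f_0\|_{TV}\le\int|\varphi-1|f_0$.

For $Y\in\mathbb R^p$, write $L(h)=e^{\langle h,Y\rangle-\Lambda(h)}$, $g=L/\int L$ and $\Lambda^*(Y)=\log\sup_hL(h)\ge0$.

**Lemma 1** (One block). *For $0<\eta\le1$, with probability at least $1-M\eta$,*

$$L(h)\le M\eta^{-p-2}e^{-\eta|h|_H/2}\quad\text{for all }h.$$

*In particular $g$ is almost surely well defined, and $\mathbb P(\Lambda^*(Y)>t)\lesssim e^{-t/(p+2)}$.*

*Proof.* Take $H=\mathrm{Id}$. Let $Z$ be independent of $Y$ and uniform on the ball of radius $\eta$. The number $\alpha=\mathbb P(Z_1\ge\eta/2)>0$ depends only on $p$. By (F4),

$$\mathbb P\big(f(Y+Z)<f(Y)/2\big)\le2\,\mathbb E\|f(\cdot+Z)-f\|_1\lesssim\eta .$$

By Markov's inequality, the conditional probability of this event given $Y$ is at most $\alpha/2$, except with probability $O(\eta)$. Also $\mathbb P(f(Y)<\eta^2)\le\eta\int\sqrt f\lesssim\eta$.

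Outside these exceptions, for every $h$, at least a fraction $\alpha/2$ of the points $y$ in the ball satisfy both $\langle h,y\rangle\ge\eta|h|/2$ and $f(Y+y)\ge\eta^2/2$. Integrating over these points gives

$$e^{\Lambda(h)}\gtrsim\eta^{p+2}e^{\langle h,Y\rangle+\eta|h|/2}.\qquad\square$$

**Lemma 2** (Many blocks). *Let $Y$ be a sum of $k$ independent centred log concave vectors, each with covariance at least $Q\succ0$. With probability at least $1-2e^{-k/8}$, the mode of $g$ lies in $\{|h|_Q\le M\}$ and $g(|h|_Q>M)\lesssim e^{-k/2}$. The constants depend only on $p$.*

*Proof.* The function $L$ is the product of the corresponding functions for the summands. Fix $\eta$ so that the event in Lemma 1 has probability at least $3/4$. By Hoeffding's inequality it holds for at least $k/2$ summands, except with probability $e^{-k/8}$.

By Lemma 1, the value of $\Lambda^*$ for each summand has a bounded exponential moment of order $1/(2p+4)$. The sum of these values is therefore at most $Mk$, except with probability $e^{-k}$. On the remaining event,

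$$\log L(h)\le Mk-\eta k|h|_Q/4 .$$

This is at most $-k$ once $|h|_Q$ exceeds a constant. Since $L(0)=1$, the claim follows from (F1) applied to $g$. $\square$

### Appendix A.2. Geometry and Localisation

We return to the decision model. Let $\Pi^\flat$ be the posterior under the flat prior. Then $g=L/\int L$ is the density of $h=\theta-\theta^*$ under $\Pi^\flat$.

**Lemma 3** (Information as a width). *Let $\mathcal K_\tau=\{x\in\mathcal K(u):\Delta(x)\le\tau\}$. Then*

$$|h|_{S(u)}\asymp\tau^{-1}\max_{x,x'\in\mathcal K_\tau}\langle Ch,x-x'\rangle .$$

*There is $\kappa_0>0$ such that $\rho(S(u)\succeq\kappa_0\mathrm{Id})\ge3/4$ for every $\tau\le1$.*

*Proof.* If $f$ is the decision density, then $\Delta/\tau=\log(\sup f/f)$. The lower bound is therefore (F2) with $t=1$.

For the upper bound, the point $x^*+(x-x^*)/\max(1,\Delta(x)/\tau)$ lies in $\mathcal K_\tau$ for every feasible $x$. Moreover $\Delta/\tau$ has a bounded second moment by (F1). Together these bound the second moment of $\langle Ch,x-x^*\rangle$ by a constant times the squared width.

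Finally, choose $r>0$ so that $\mathcal K(u)$ contains a ball of radius $r$ with probability at least $3/4$. The homothety with centre $x^*$ and ratio $\tau/(1+|c^*|R)$ maps $\mathcal K(u)$ into $\mathcal K_\tau$. On that event $|h|_{S(u)}\gtrsim|Ch|\gtrsim|h|$. $\square$

**Lemma 4** (Localisation and removal of the prior). *There is $\delta=M(\log n/n)^{1/2}$ such that, with probability $1-O(n^{-4})$,*

$$g(|h|>\delta)\lesssim n^{-4},\qquad|\hat\theta_n-\theta^*|\le\delta,\qquad\|\Pi-\Pi^\flat\|_{TV}\lesssim\delta .$$

*Moreover $\mathbb E\|\Pi-\Pi^\flat\|_{TV}\lesssim n^{-1/2}$. These bounds hold uniformly over all context laws under which $S(u)\succeq\kappa_0\mathrm{Id}$ with probability at least $1/2$.*

*Proof.* For $1\le k\le\lceil32\log n\rceil$, split the sample into $k$ blocks of nearly equal size. By Hoeffding's inequality, every block has conditional score covariance at least $\kappa(n/k)\mathrm{Id}$, except with probability $ke^{-\kappa n/k}=O(n^{-4})$.

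Lemma 2 with the largest $k$ gives the first two claims. For general $k$ in this range it gives

$$\mathbb E\,g\big(|h|>M\sqrt{k/n}\big)\lesssim e^{-k/8}.$$

Summing over $k$ yields $\mathbb E\int\min(1,|h|)\,g\lesssim n^{-1/2}$.

The prior density $\pi$ is bounded, and its logarithm is Lipschitz near $\theta^*$ by concavity. Hence $|\pi(\theta^*+h)/\pi(\theta^*)-1|\lesssim\min(1,|h|)$ for all $h$. Now (F5) gives the remaining claims. $\square$

### Appendix A.3. The Gaussian Error

*Proof of Theorem 1.* By Lemma 4 and $\varepsilon_n\ge pn^{-1/2}$, it suffices to treat the flat prior. Choose coordinates in which $n\bar I=\mathrm{Id}$. Put

$$s_i=\operatorname{tr}S_i,\qquad\sigma=\Big(\sum s_i^2\Big)^{1/2},$$

so that $\mathbb E\sigma=\varepsilon_n$. Symmetrisation in the Hilbert–Schmidt norm gives $\mathbb E\|H-\mathrm{Id}\|\le2\varepsilon_n$. The Marcinkiewicz–Zygmund inequality in $L^1$ gives

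$$\varepsilon_n\le\frac p{\sqrt n}+\mathbb E\Big(\sum(s_i-p/n)^2\Big)^{1/2}\le\frac p{\sqrt n}+M\,\mathbb E(p-\operatorname{tr}H)_+ ,\tag{2}$$

where we used $\mathbb E|\operatorname{tr}H-p|=2\mathbb E(p-\operatorname{tr}H)_+$.

*Upper bound.* Condition on the contexts and put $\beta=\|H-\mathrm{Id}\|+\sum s_i^{3/2}$. We show that the conditional expected error is $O(\beta)$. We may assume that $\beta$ is below a small constant.

Let $\varrho=\beta^{-1/4}$ and $\Xi(h)=\Lambda(h)-|h|^2/2$. For $|h|\le\varrho$ we have $|h|_{S_i}\le\beta^{1/12}$, so (F3) yields

$$|\Xi(h)|\lesssim\beta(1+|h|^3)\lesssim\beta^{1/4},\qquad|\nabla\Xi(h)|\lesssim\beta(1+|h|^2).$$

By (F1), $|T|\le\varrho/8$ except with probability $O(\beta)$. On this event $\log L\le-\varrho^2/4$ on the sphere of radius $\varrho$, and by concavity also outside it. So the mode $\hat h$ lies inside the ball, and $g$ gives mass $O(\beta)$ to the exterior by (F1). The law $\mathcal N(T,\mathrm{Id})$ also gives it mass $O(\beta)$.

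Inside the ball, the ratio of the two densities is proportional to $e^{-\Xi}$. Applying (F5) to their restrictions gives

$$\|g-\mathcal N(T,\mathrm{Id})\|_{TV}\lesssim\beta(1+|T|^3).$$

The equation $T-\hat h=\nabla\Xi(\hat h)$ gives first $|\hat h-T|\lesssim1$, and then $|\hat h-T|\lesssim\beta(1+|T|^2)$. Averaging over $T$ proves the conditional bound.

Since $\sum s_i^{3/2}\le\sigma(\operatorname{tr}H)^{1/2}$, we have $\min(1,\beta)\lesssim\|H-\mathrm{Id}\|+\sigma$. The expectation of the right side is at most $3\varepsilon_n$.

*Lower bound.* Condition on contexts with $\operatorname{tr}H\le p$, and fix a small radius $\eta$. By (F1) and Lemma 1, with conditional probability at least $1/2$ we have $|T|\le M$ and $\Lambda^*(T)\le M$. On this event (F3) gives $g\gtrsim\sup g$ on the ball $B_\eta=\{|h|\le\eta\}$.

Let $\varphi$ be the density of $\mathcal N(\hat h,\mathrm{Id})$ and let $t=\|g-\varphi\|_{TV}$. Suppose that $t$ is below a small constant depending on $\eta$. Then $g$ gives mass at least $1/2$ to a ball of bounded radius. So $\sup g\gtrsim1$, and $g\gtrsim1$ on $B_\eta$.

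It follows that $\varphi\gtrsim1$ somewhere on $B_\eta$. Thus $\hat h$ is bounded, and $\varphi\gtrsim1$ on all of $B_\eta$. Therefore

$$\int_{B_\eta}|\log g-\log\varphi|\lesssim t .$$

The function $\chi(y)=|y|^2-p/(p+2)$ is radial and has integral zero over $B_1$. The difference $\log g-\log\varphi$ equals $|h|^2/2-\Lambda(h)$ plus an affine function. The last estimate of (F3), applied to each $\Lambda_i$, therefore gives

$$\int_{B_1}\chi(y)\,(\log g-\log\varphi)(\eta y)\,dy=\frac{\eta^2}{2p}(p-\operatorname{tr}H)\int_{B_1}\chi^2+O(\eta^4\sigma^2).$$

As $\sigma\le\operatorname{tr}H\le p$, we obtain

$$p-\operatorname{tr}H\le M_\eta t+M\eta^2\sigma ,$$

with $M$ independent of $\eta$. After enlarging $M_\eta$, this also holds when $t$ is not small. Taking expectations gives

$$\mathbb E(p-\operatorname{tr}H)_+\le2M_\eta\mathbb Et+M\eta^2\varepsilon_n .$$

Insert this in (2), and choose $\eta$ small enough to absorb the last term. This proves the lower bound.

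*The criterion.* Put $b_n(\eta)=\mathbb E[w_\tau\mathbf 1\{w_\tau>\eta n\}]$. Splitting the $s_i$ at $\eta$ gives $\varepsilon_n\le b_n(\eta)+\sqrt{\eta p}$. Restricting to the event that exactly one $s_i$ exceeds $\eta$ gives

$$\varepsilon_n\ge b_n(\eta)\,\mathbb P(\max_is_i\le\eta)\ge b_n(\eta)(1-\varepsilon_n/\eta).$$

Thus $\varepsilon_n\to0$ exactly when $b_n(\eta)\to0$ for every $\eta>0$. $\square$

### Appendix A.4. The Threshold

*Proof of Theorem 2.* Put $\Gamma_\tau=\max(\Gamma,\tau)$. The set $\mathcal K_\tau$ contains $x^*$ and $x^*+(\tau/\Gamma_\tau)v$. Any of its points, written as a convex combination of vertices, puts weight at most $\tau/\Gamma_\tau$ on vertices other than $x^*$. Lemma 3 therefore gives

$$|\langle Ch,v\rangle|/\Gamma_\tau\lesssim|h|_{S(u)}\lesssim|h|/\Gamma_\tau .\tag{3}$$

It also gives $\bar I\succeq\kappa\,\mathrm{Id}$, and $|h_0|_{S(u)}\lesssim1$ when $Ch_0=c^*$.

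*Order of the error.* For $\tau>a$ these bounds give $w_\tau\lesssim1$, which suffices for the upper bound. Let $\tau\le a$. Assumption 3 implies $\mathbb E[\Gamma^{-2}\mathbf 1\{\Gamma>t\}]\lesssim1/t$ and $\mathbb E\Gamma_\tau^{-2}\lesssim1/\tau$. With (3), it follows that

$$|h|_{\bar I}^2\asymp|h|^2/\tau\qquad(h\in\mathcal V).$$

Write a general vector as $h=h'+th_0$ with $h'\in\mathcal V$, omitting the second term if $h_0$ does not exist. Then

$$|h|_{S(u)}\lesssim|h'|/\tau+|t|,\qquad|t|\lesssim|h|_{\bar I},\qquad|h'|/\sqrt\tau\lesssim|h|_{\bar I}+|t| .$$

Hence $w_\tau\lesssim1/\tau$, and $\varepsilon_n\le(\mathbb Ew_\tau^2/n)^{1/2}\lesssim(n\tau)^{-1/2}$.

Conversely, fix a unit vector $h\in\mathcal V$. By (3) and Assumption 3, with probability at least $a\tau$,

$$w_\tau\ge|h|^2_{S(u)}/|h|^2_{\bar I}\gtrsim1/\tau .$$

For a binomial variable $N$ with parameters $n$ and $a\tau$, Hölder's inequality now gives

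$$\varepsilon_n\gtrsim\frac{\mathbb E\sqrt N}{n\tau}\ge\frac{(\mathbb EN)^{3/2}}{n\tau\,(\mathbb EN^2)^{1/2}}\gtrsim\min\{1,(n\tau)^{-1/2}\}.$$

For large $n$ and small $\tau$ this absorbs the term $Mn^{-1/2}$ in Theorem 1.

*Failure of every Gaussian.* Suppose that the expected distance to the Gaussian family tends to zero along a subsequence. By Lemma 4 we may use the flat prior. We pass to further subsequences without comment, and assume that $n\tau_n$ converges.

Fix a unit vector $h_1\in\mathcal V$ and put $h_n=h_1/n$. With probability at least $1-e^{-a}$, some index $i$ satisfies

$$\Gamma_i\le1/n,\qquad|\langle Ch_1,v_i\rangle|\ge a .\tag{4}$$

Also $|h_n|_H^2\lesssim n^{-2}\sum_j\Gamma_j^{-2}$ is bounded in probability. Indeed, $\mathbb P(\min_j\Gamma_j\le\eta/n)\le\eta/a$, and the terms with $\Gamma_j>\eta/n$ contribute $O(1/\eta)$ in expectation.

Using (F1) and Lemma 1 as well, we can select one data set for each large $n$ with the following properties:

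- (4) holds for some $i$;
- $|h_n|_H$ and $|T|_{H^{-1}}$ are bounded;
- $L(h)\le Me^{-\kappa|h|_H}$ for all $h$;
- the distance from $g$ to some Gaussian tends to zero.

In coordinates with $H=\mathrm{Id}$, (F3) gives $L\gtrsim1$ near zero. The selected densities $g$ are therefore uniformly bounded and tight. The approximating Gaussians thus converge to a nondegenerate Gaussian density $\varphi$, and $g\to\varphi$ in $L^1$.

Along a subsequence this convergence holds almost everywhere. Concave functions that converge on a dense set to finite limits converge locally uniformly [21, Theorem 10.8]. Hence

$$\Lambda(h)=\langle h,T\rangle-\log g(h)+\log g(0)$$

converges locally uniformly to a quadratic polynomial. In particular $\Lambda$ is bounded on bounded sets, and the law of the whitened score given the selected contexts converges to a Gaussian law.

Suppose first that $\lim n\tau_n>0$. The variable $\langle h_n,Y_i\rangle$ is then uniformly bounded, and its variance is bounded below by (3) and (4). The rest of $\langle h_n,T\rangle$ is independent of it and tight. In the limit, a Gaussian variable has a bounded, nonconstant, independent summand. This contradicts Cramér's theorem that independent summands of a Gaussian variable are Gaussian.

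Suppose instead that $n\tau_n\to0$. Work with the single context $u_i$, and let $m$ be the mean decision. For any feasible $x'$ and any $y\in\mathbb R^d$,

$$\log\mathbb Ee^{\langle y,x-m\rangle}\ge\tfrac12\langle y,x'-m\rangle-\frac{\Delta(x')}{2\tau}-d\log2 .$$

To see this, restrict the integral to $(\mathcal K+x')/2$, change variables, use $e^{-\Delta/(2\tau)}\ge e^{-\Delta/\tau}$, and apply Jensen's inequality.

Choose $y=\pm2Ch_n/(a\tau)$, with the sign for which $\langle y,v_i\rangle\ge2/(n\tau)$. Add the inequalities for the pairs $(y,x^*+v_i)$ and $(-y,x^*)$. Since $\Lambda\ge\Lambda_i$,

$$\Lambda(2h_n/a)+\Lambda(-2h_n/a)\ge\frac1{2n\tau_n}-2d\log2\longrightarrow\infty .$$

But $|h_n|_H$ is bounded, so this is again a contradiction. $\square$

### Appendix A.5. The Total Influence of the Contexts

Call a function $\phi$ from probability densities on $\mathbb R^p$ to $[0,1]$ *admissible* if it has one of two forms:

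- it is 1-Lipschitz in total variation;
- $\phi(g)=\mathbf 1\{g(\mathcal H)\le t\}$, where $\mathcal H$ is a half space whose boundary contains zero and $1/n\le t\le1-1/n$.

For a centred log concave law $\mu$ with cumulant generating function $\Lambda_\mu$, put

$$G_\mu(h)=\mathbb E_{T\sim\mu}\big[\phi(g_T)\,g_T(h)\big],\qquad g_T(h)\propto e^{\langle h,T\rangle-\Lambda_\mu(h)} .$$

**Lemma 5** (Total influence). *Let $\nu_1,\dots,\nu_n$ be centred, compactly supported laws with log concave densities on $\mathbb R^p$. Let $\mu$ be their convolution, and let $\mu_{-i}$ be the convolution with $\nu_i$ omitted. For admissible $\phi$ and large $n$,*

$$\sum_{i=1}^n\|G_\mu-G_{\mu_{-i}}\|_1\le M(\log n)^3 .$$

*The constant and the threshold for $n$ depend only on $p$.*

*Proof.* Fix $i$ and write $\nu=\nu_i$, $S=\operatorname{Cov}\nu$ and $\mu'=\mu_{-i}$. Split the other indices into $k=\lceil32\log n\rceil$ blocks, each of size at least $\lfloor(n-1)/k\rfloor$. Let $f_j$ and $H_j$ be the density and covariance of the sum over block $j$. Put

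$$Q=\Big(\sum_jH_j^{-1}\Big)^{-1},\qquad\lambda=\operatorname{tr}(Q^{-1}S).$$

Then $H_j\succeq Q$ and $S\preceq\lambda Q$. We first prove

$$\|G_\mu-G_{\mu'}\|_1\lesssim\big(\min(1,\lambda)+n^{-3}\big)\log n .\tag{5}$$

The left side is at most 2, so we may assume that $\lambda$ is below a small constant.

*Step 1: the law of the score.* Let $f=f_1*\dots*f_k$ be the density of $\mu'$. By (F4), the distributional derivative $\partial_yf_1$ is a signed measure of total variation $O(|y|_{Q^{-1}})$. Applying (F4) also to $f_2$, for $0\le t\le1$ we get

$$\|\partial_yf(\cdot-ty)-\partial_yf\|_1\le\|\partial_yf_1\|\,\|f_2(\cdot-ty)-f_2\|_1\lesssim|y|_{Q^{-1}}^2 .$$

Integrating over $t$ gives $\|f(\cdot-y)-f+\partial_yf\|_1\lesssim|y|^2_{Q^{-1}}$. Now average over $y\sim\nu$. The linear term vanishes because $\nu$ is centred, so $\|\mu-\mu'\|_{TV}\lesssim\lambda$. At a cost of $O(\lambda)$ in (5), we may therefore draw $T$ from $\mu'$ in both terms.

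*Step 2: the posterior.* For this common $T$, let $g$ and $g'$ be the densities formed with $\Lambda_\mu$ and $\Lambda_{\mu'}$. Then $g\propto e^{-\Lambda_\nu}g'$, and $\Lambda_\nu\ge0$ by Jensen's inequality. It remains to bound $\mathbb E\|g-g'\|_1+\mathbb E|\phi(g)-\phi(g')|$.

By Lemma 2, except with probability $O(n^{-4})$, the density $g'$ gives mass $1-O(n^{-4})$ to $\{|h|_Q\le M\}$. On that set $\Lambda_\nu\lesssim\lambda$, by (F3). So for every Borel set $F$,

$$e^{-M\lambda}\big(g'(F)-Mn^{-4}\big)\le g(F)\le e^{M(\lambda+n^{-4})}g'(F).\tag{6}$$

Thus $\|g-g'\|_1\lesssim\lambda+n^{-4}$ on this event, which proves (5) for Lipschitz $\phi$.

*Step 3: indicators.* Put $U=g(\mathcal H)$ and $U'=g'(\mathcal H)$. If $\phi(g)\ne\phi(g')$, then $t$ lies between $U$ and $U'$. The upper bound in (6), applied to $\mathcal H$ and its complement, then forces $\min(U',1-U')\ge1/(2n)$. Both bounds in (6) now give

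$$|\operatorname{logit}U'-\operatorname{logit}t|\le|\operatorname{logit}U'-\operatorname{logit}U|\lesssim\lambda+n^{-3}.$$

It is therefore enough to prove, for every $\eta>0$, that

$$\mathbb P\big(|\operatorname{logit}U'-\operatorname{logit}t|\le\eta\big)\lesssim\eta\log n+n^{-4}.\tag{7}$$

Whiten $\mu'$, and rotate so that $\mathcal H=\{h_1\le0\}$. Let $\mathcal T$ be the set of interior points $T$ of the support with $|T|\le M\log n$ and $\Lambda_{\mu'}^*(T)\le M\log n$. This set is convex. By (F1) and Lemma 1 it has probability $1-O(n^{-4})$.

For $T\in\mathcal T$, (F3) shows that $g'\ge n^{-M}\sup g'$ on a ball of fixed radius about zero. By (F2), applied to $g'$ about its mean, the standard deviation of $h_1$ under $g'$ is $\gtrsim1/\log n$. By (1) in dimension one, the density of $h_1$ is then $O(\log n)$, so $\mathbb E_{g'}|h_1|\gtrsim1/\log n$. Consequently, on $\mathcal T$,

$$-\frac{\partial}{\partial T_1}\operatorname{logit}U'=\mathbb E_{g'}[h_1\mid h_1>0]-\mathbb E_{g'}[h_1\mid h_1\le0]\ge\mathbb E_{g'}|h_1|\gtrsim\frac1{\log n}.$$

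On each line parallel to the first axis, the event in (7) thus meets $\mathcal T$ in a set of length $O(\eta\log n)$. Integrating the envelope (1) over these lines proves (7), and hence (5).

*Step 4: summation.* We use the exchangeability identity for leverages that is familiar from linear regression. Choose $i$ uniformly at random, and then choose the partition uniformly with prescribed block sizes $n_j$. Given the union of $\{i\}$ and block $j$, the index $i$ is uniform on that union. Hence

$$\mathbb E\operatorname{tr}\big((H_j+S)^{-1}S\big)=\frac p{n_j+1}\le\frac{pk}n .$$

Diagonalising $H_j^{-1/2}SH_j^{-1/2}$ shows that

$$\min\{1,\operatorname{tr}(H_j^{-1}S)\}\le2\operatorname{tr}\big((H_j+S)^{-1}S\big).$$

Summing over $j$ gives $\mathbb E\min(1,\lambda)\le2pk^2/n$. Averaging (5) and multiplying by $n$ completes the proof. $\square$

### Appendix A.6. Calibration

*Proof of Theorem 3.* Rescale each $\theta_j$, and inversely each $x_j$, so that $\theta^*=\mathbf 1=(1,\dots,1)$. This preserves the assumptions and the measures $\Pi^\vartheta$. It leaves $U_\psi$ unchanged or replaces it by $1-U_\psi$. Products, quotients, exponentials and logarithms of vectors are taken coordinatewise.

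*Step 1: a bounded context score.* Let $\omega$ be the density proportional to $\exp(-\sqrt{1+|\xi|^2}/(2A))$. Then $\omega\gtrsim\sqrt q$, and $\nabla\log\omega$ is bounded. Put

$$\tilde q=(1-n^{-2})q+n^{-2}\omega .$$

Where $q\ge n^{-8}$, we have $|\nabla q|/\tilde q\lesssim(\log n)^A$. Elsewhere $|\nabla q|\lesssim q^{3/4}$, so $|\nabla q|/\tilde q\lesssim n^2q^{1/4}\le1$.

Replacing $q$ by $\tilde q$ changes the law of the data by at most $1/n$ in total variation. Lemma 4 still applies, and the upper bound on the diameters is not used again. We may therefore assume that

$$q>0,\qquad|\nabla_\xi\log q|\le B:=M(\log n)^A .$$

Let $\mathbb E_s$ denote expectation when the parameter is $\mathbf 1$ and $\xi$ has conditional density $q(\xi-s\mid z)$.

*Step 2: an exact identity.* Fix an admissible $\phi$. Write $G=G_\mu$, where $\mu$ is the law of $T$ given the contexts, and $G_{-i}=G_{\mu_{-i}}$.

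Take $\delta$ from Lemma 4 and put $\mathcal B=\{e^s:|s|\le2\delta\}$. This set is invariant under $\vartheta\mapsto1/\vartheta$, and it contains the ball of radius $\delta$ about $\mathbf 1$. For $\vartheta\in\mathcal B$, let $J(\vartheta)=\prod_j\vartheta_j$. The flat posterior seen from $\vartheta$ has density

$$g^\vartheta(h)=J(\vartheta)\,g\big(\vartheta(\mathbf 1+h)-\mathbf 1\big).$$

We compare

$$V_0=\mathbb E_0\big[\phi(g)\,\Pi^\flat(\mathcal B)\big]=\int_{\mathcal B}\mathbb E_0G(\vartheta-\mathbf 1)\,d\vartheta,\qquad V_1=\mathbb E_0\int_{\mathcal B}\phi(g^\vartheta)\,g(\vartheta-\mathbf 1)\,d\vartheta .$$

By the definitions,

$$g(\vartheta-\mathbf 1)=L(\vartheta-\mathbf 1)\,g(0)=L(\vartheta-\mathbf 1)\,J(\vartheta)^{-1}g^\vartheta(1/\vartheta-\mathbf 1).$$

The factor $L(\vartheta-\mathbf 1)$ changes the parameter generating the data from $\mathbf 1$ to $\vartheta=e^s$. Under that parameter, the transformed data $(\xi_i+s,z_i,D_sx_i)$ have the law defining $\mathbb E_s$. This is because

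$$D_s\mathcal K(\xi,z)=\mathcal K(\xi+s,z),\qquad\langle c(\theta),x\rangle=\langle c(\theta/\vartheta),D_sx\rangle .$$

The same identities show that the density $g$ formed from the transformed data is $g^\vartheta$. Hence

$$\mathbb E_0\big[\phi(g^\vartheta)\,g(\vartheta-\mathbf 1)\big]=J(\vartheta)^{-1}\,\mathbb E_{\log\vartheta}\,G(1/\vartheta-\mathbf 1).$$

Integrate over $\mathcal B$ and substitute $1/\vartheta$ for $\vartheta$, with Jacobian $J^{-2}$. This gives

$$V_1=\int_{\mathcal B}J(\vartheta)^{-1}\,\mathbb E_{-\log\vartheta}\,G(\vartheta-\mathbf 1)\,d\vartheta .\tag{8}$$

Since $J=1+O(\delta)$ on $\mathcal B$ and $V_1\le1$, omitting $J^{-1}$ changes (8) by $O(\delta)$.

*Step 3: shifting the contexts.* Define

$$\mathcal L_s=\prod_i\frac{q(\xi_i-s\mid z_i)}{q(\xi_i\mid z_i)},\qquad\zeta_i(s)=\nabla_s\log q(\xi_i-s\mid z_i),\qquad\mathcal L^*=\sup_{|s|\le2\delta}\mathcal L_s .$$

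Under $\mathbb E_s$ the $\zeta_i(s)$ are independent, centred and bounded by $B$. The function $G_{-i}$ does not depend on $u_i$. Thus, for almost every $h$,

$$\nabla_s\mathbb E_sG(h)=\sum_i\mathbb E_0\big[\mathcal L_s\,\zeta_i(s)\,\big(G(h)-G_{-i}(h)\big)\big].$$

Differentiation under the expectation is justified because $\mathcal L_s\le e^{nB|s|}$, and because $G$ and $G_{-i}$ have integral at most one. It follows that

$$\sup_{|s|\le2\delta}|\mathbb E_sG(h)-\mathbb E_0G(h)|\le2\delta B\,\mathbb E_0\Big[\mathcal L^*\sum_i|G(h)-G_{-i}(h)|\Big].$$

Integrate over $h$, and apply Lemma 5 for each realisation of the contexts. By (8),

$$|V_1-V_0|\lesssim\delta+\delta B(\log n)^3\,\mathbb E_0\mathcal L^* .$$

To bound the last factor, apply Morrey's inequality with exponent $p+1$ to the function $s\mapsto\mathcal L_s^{1/(p+1)}$ on the ball of radius $2\delta$. This gives

$$\mathcal L^*\lesssim\delta^{-p}\int_{|s|\le2\delta}\mathcal L_s\Big(1+\delta^{p+1}\Big|\sum_i\zeta_i(s)\Big|^{p+1}\Big)ds .$$

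Hoeffding's inequality gives $\mathbb E_s|\sum_i\zeta_i(s)|^{p+1}\lesssim(B\sqrt n)^{p+1}$. So $\mathbb E_0\mathcal L^*\lesssim(1+\delta B\sqrt n)^{p+1}$. Since $\delta B\sqrt n\asymp(\log n)^{A+1/2}$, we conclude that

$$|V_1-V_0|\lesssim r_n\quad\text{for every admissible }\phi .\tag{9}$$

*Step 4: part (a).* Let $\phi$ be 1-Lipschitz. By Lemma 4, removing the restriction to $\mathcal B$ costs $O(n^{-4})$. Replacing $\Pi^\flat$ by $\Pi$, both in the draw $\vartheta$ and in the argument of $\phi$, costs $O(n^{-1/2})$. Therefore

$$|\mathbb E\phi(\Pi^{\theta^*})-\mathbb E\phi(\Pi^\vartheta)|\lesssim r_n ,$$

uniformly in $\phi$. By Step 1, this also holds under the original context law.

Probability densities form a Polish space of diameter one under total variation. The Kantorovich–Rubinstein theorem [22] identifies the supremum over such $\phi$ with the least expected distance under a coupling. This proves (a).

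*Step 5: part (b).* Take $\mathcal H=\{h_j\le0\}$ for a cost, and $\mathcal H=\{h_j\le h_k\}$ for a ratio. Let $F$ be the distribution function of $\psi$ under $\Pi^\flat$. For $\vartheta\in\mathcal B$,

$$|g^\vartheta(\mathcal H)-F(\psi(\vartheta))|\le\Pi^\flat(\mathcal B^c).$$

Given the data, $F(\psi(\vartheta))$ is exactly uniform when $\vartheta\sim\Pi^\flat$. For $\phi(g)=\mathbf 1\{g(\mathcal H)\le t\}$, Lemma 4 therefore gives

$$V_1=t+O(n^{-4}),\qquad V_0=\mathbb P(g(\mathcal H)\le t)+O(n^{-4}).$$

By (9), $\mathbb P(g(\mathcal H)\le t)=t+O(r_n)$ for $1/n\le t\le1-1/n$. Monotonicity extends this to all $t\in[0,1]$. Finally, Lemma 4 shows that $|U_\psi-g(\mathcal H)|\lesssim\delta$ with probability $1-O(n^{-4})$. This proves the bound in (b).

The quantile interval covers $\psi(\theta^*)$ when $t_1<U_\psi<t_2$, and only when $t_1\le U_\psi\le t_2$. The coverage statement follows. $\square$

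### Appendix A.7. The Two Examples

*Proof of Proposition 1.* Use the flat prior. We rely on two observations. First, $|\mathbb EU_\psi-\tfrac12|\le k_n$ at every temperature. Second, if concave log likelihoods converge pointwise to a concave limit whose exponential has finite positive integral, then the normalised densities converge in $L^1$. Indeed, concavity supplies a common exponential envelope.

(a) Take $d=1$, $c(\theta)=\theta$, $\theta^*=1$ and $\mathcal K=[0,e^\xi]$, with $\xi$ as in the example of Section 5.3. Fix $n$ and let $\tau\to0$. The variables $x_i/\tau$ become independent standard exponentials, and

$$L(h)\to(1+h)_+^ne^{-hW_n},$$

where $W_n$ has the gamma law of shape $n$. The limiting posterior law of $\theta W_n$ is gamma with shape $n+1$. With $W'_{n+1}$ an independent variable of that law,

$$\mathbb EU_\psi\to\mathbb P(W'_{n+1}\le W_n)=\tfrac12-\alpha_n,\qquad\alpha_n=\binom{2n}n2^{-2n-1}\asymp n^{-1/2}.$$

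The middle probability is that of at least $n+1$ heads in $2n$ fair tosses.

(b) Take $c(\theta)=(-\theta,-1)$, $\theta^*=1$ and

$$\mathcal K=\{x\ge0:x_1/(1+\gamma)+x_2\le1\}.$$

Put $n_m=2^{2^m}$. Let $\gamma=1/n_m$ with probability $1/n_m$ for each $m\ge1$, and let $\gamma=1$ otherwise.

As $\tau\to0$, the barycentric weights of the two suboptimal vertices, divided by $\tau$, become independent exponentials with rates $\theta(1+\gamma)$ and $\theta(1+\gamma)-1$. Hence

$$L(h)\to\prod_{l=1}^{2n}(1+b_lh)_+\,e^{-b_lhE_l},$$

where the $E_l$ are independent standard exponentials. Each context contributes the two coefficients $1$ and $1+1/\gamma$.

Now take $n=n_m$ and let $m\to\infty$. The number $N$ of contexts with $\gamma=1/n$ converges in law to a Poisson variable of mean one. With probability tending to one, no smaller value of $\gamma$ occurs. The coefficients other than the $N$ equal to $1+n$ then satisfy

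$$\max b_l\le1+\sqrt n,\qquad\sum b_l^2=(1+o_P(1))\,n^{3/2}.$$

On $\{N=0\}$, Taylor expansion and the central limit theorem give $\log L(n^{-3/4}y)\to yZ-y^2/2$ in law, with $Z$ standard normal. The conditional mean of $U_\psi$ therefore tends to $1/2$.

On $\{N=j\}$ with $j\ge1$, the product of the remaining factors tends to one on the scale $h=y/(n+1)$. So $L(y/(n+1))\to(1+y)_+^je^{-yW_j}$ in law, and the conditional mean tends to $\frac12-\alpha_j$ as in (a).

The limiting value of $\frac12-\mathbb EU_\psi$ is thus $\sum_{j\ge1}e^{-1}\alpha_j/j!$, which is at least $e^{-1}\alpha_1=1/(4e)$. $\square$
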